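# An Optimal Pass-Efficient Algorithm for Low-rank Approximation of a Matrix

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how well an $m\times n$ matrix $A$, with $m\le n$, can be approximated at rank $k$ after a few passes over the data. The algorithm of Nguyen, Do and Tran makes two passes and keeps a sketch with $d$ rows. Its error is within a factor $1+\eta$ of optimal in Frobenius norm and within a factor $2+\sqrt{2m/d}$ in spectral norm. It works even when $A$ arrives as an arbitrary sequence of additive updates. We show that in this setting the right exponent is $1/4$ rather than $1/2$, and we determine it for every larger number of passes. Our contributions are the following.

1) With two passes and $\mathcal O((m+n)d)$ words of memory, one rank-$k$ matrix attains both the Frobenius factor $1+\eta$ and the spectral factor $\mathcal O((m/d)^{1/4})$. This holds with probability $1-\beta$ once $d$ exceeds a constant multiple of $k/\eta+\log(1/\beta)$.

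2) With $p\ge2$ passes the spectral factor is $\mathcal O((m/d)^{1/(2p)})$. Power iteration followed by projection uses $p+1$ passes for this guarantee.

3) A variant reaches spectral factor $\alpha\ge C$ with $\mathcal O(nk+m^2/(\alpha/C)^{2p})$ words, where $C$ is an absolute constant.

4) Every $p$-pass algorithm with spectral factor $\alpha$, linear or not, needs $\max\{nk,\,m^2/(C\alpha)^{2p}\}$ bits. The tradeoff between passes, memory and spectral error is therefore settled up to the word length and an absolute constant in $\alpha$.

**Categories and Subject Descriptors:** F.2.1 [Numerical Algorithms and Problems]

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

The truncated singular value decomposition $A_k$ is the best rank-$k$ approximation of $A$ in both spectral and Frobenius norm. When $A$ does not fit in memory, one settles for an approximation computed from a few passes over the data. Sarlós [2] obtained relative Frobenius error in two passes: the first forms random combinations of the rows, and the second projects $A$ onto their span. Nguyen, Do and Tran [1] used a subsampled fast transform for the first pass. They proved that the same output also has spectral error at most $(2+\sqrt{2m/d})\|A-A_k\|$.

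Later work improved the size of the sketch, the time to apply it, and the error for decaying spectra [3, 4, 5, 6, 7]. For slowly decaying spectra, the two-pass bounds still have order $\sqrt{m/d}$. The standard remedy is power iteration [8, 3]. It spends $p-1$ passes finding a subspace and one pass projecting onto it, which gives the factor $\mathcal O((m/d)^{1/(2p-2)})$; see [9] for an arbitrary number of passes. Block Krylov iteration reaches a factor close to one, but with logarithmically many passes [10].

We show that the projection does not need a pass of its own. We run two independent power iterations at once, one ending in the column space and the other in the row space. A small regularized regression then joins the two. For $p=2$, this adds a correction to the projection used in [1, 2], and the correction lowers the exponent from $1/2$ to $1/4$.

Our second result is that no algorithm does better. Clarkson and Woodruff [11] proved memory lower bounds for Frobenius error. The adaptive lower bounds we know for spectral error restrict the algorithm, either to matrix-vector products [12, 13] or to linear measurements. The closest is due to Kacham and Woodruff [14]: with $s$ linear measurements per round, a constant factor for square matrices takes $\Omega(\log(m^2/s)/\log\log m)$ rounds. This does not identify the exponent for a fixed number of passes. The multi-pass reduction from general algorithms to linear sketches in [15] needs streams of super-polynomial length. Our bound has the exact exponent and holds for all algorithms on streams of polynomial length.

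Several ingredients come from earlier work.

- Recovering a matrix from a left and a right sketch is the generalized Nyström method [16, 11, 17], and [17] also stabilizes its core matrix. We apply it to two powered sketches, with a regularization level chosen to give the new exponent.
- Compressing a last pass by means of a small core matrix appears in [18].
- The spiked Gaussian instance, and the idea that information about the spike grows geometrically, come from [12, 14].
- Hiding an input among many random summands is used in [19]. Bounds on what a short message reveals about a Gaussian sample are developed in [20, 21].

The new steps in our lower bound are Lemmas 5 and 6. Together they limit each pass of an arbitrary algorithm to the gain of one round of linear measurements.

The data model matters. If whole rows arrive one at a time, one pass can apply $A^*A$, and for $k=1$ a polylogarithmic spectral gap already suffices to find the top singular vector [22]. Our lower bound does not apply to that model.

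Section 2 fixes the notation and the model. Section 3 gives the algorithm and the results. Sections 4 to 6 contain the proofs.

## 2. NOTATIONS AND REVIEW OF BASIC TOOLS

All matrices are real, and $D^*$ is the transpose of $D$. We assume $1\le k<m\le n$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Logarithms are natural.

### 2.1 Norms and singular value decomposition

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. The pseudoinverse of $D$ is $D^\dagger$, and $D_k$ is a rank-$k$ truncated SVD of $D$.

Let $A=U\Sigma V^*$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, continued by zeros. For integers $r\ge2k$ and $q\ge1$, put
$$\Delta_q=\Big(\frac1r\sum_{i>r}\sigma_i^{2q}\Big)^{1/(2q)}.$$
Since $(r+1-k)\sigma_{r+1}^2\le\|A-A_k\|_F^2$, we have
$$\Delta_q\le (m/r)^{1/(2q)}\sigma_{r+1},\qquad \max\{\sigma_{r+1}^2,\Delta_q^2\}\le\frac2r\|A-A_k\|_F^2. \tag{1}$$

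### 2.2 The data model

We use the turnstile model. The matrix starts at zero, and each update adds an integer to one entry. The number and size of the updates are at most $n^{C_0}$, for a sufficiently large fixed constant $C_0$. Every pass reads the same sequence.

An algorithm uses $S$ bits if its state after each update fits in $S$ bits. Its output is a function of its final state and its random string. The lower bound does not charge for the random string or for computation. In the upper bounds a *word* has $\mathcal O(p\log n)$ bits, and factorizations of the stored sketches are treated as exact, at their customary cost.

### 2.3 Gaussian matrices and information

Let $\Gamma$ have $d=50r$ columns and independent $N(0,1/d)$ entries, and let $D$ be fixed. Each of the following four inequalities fails with probability at most $e^{-r}$:
$$\sigma_{\min}(\Gamma)\ge0.6,\qquad\|\Gamma\|\le1.4\qquad\text{(when $\Gamma$ has $2r$ rows)}, \tag{2}$$
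$$\|D\Gamma\|\le1.2\|D\|+\|D\|_F/\sqrt d,\qquad\|D\Gamma\|_F\le1.2\|D\|_F. \tag{3}$$
These follow from the standard expectation bounds and Gaussian concentration with deviation $\sqrt{2r}=0.2\sqrt d$; see [3, §10] and [23].

We write $\mathcal I$ for mutual information and $\mathrm{KL}$ for relative entropy. Besides the chain rule and data processing, we use four standard facts [24].

- For any laws $\nu_w$ depending only on $w$, we have $\mathcal I(x;T\mid w)\le\mathbb E\,\mathrm{KL}(\mathrm{law}(T\mid x,w)\,\|\,\nu_w)$.
- If $z\sim N(0,sI)$ is independent of $a$, then $\mathcal I(a;a+z)\le\mathbb E|a|^2/(2s)$.
- Pinsker's inequality: $\|\nu-\nu'\|_1^2\le2\,\mathrm{KL}(\nu\|\nu')$.
- The Donsker–Varadhan inequality:
$$\mathbb E_\nu f\le \mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^f. \tag{4}$$

Taking $f$ linear in (4) shows that the mean $b$ of $\nu$ satisfies $|b|^2\le2\,\mathrm{KL}(\nu\|N(0,I))$.

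## 3. OUR ALGORITHM AND MAIN RESULTS

Each pass of Algorithm 1 multiplies one thin matrix by $A$ and another by $A^*$. All remaining work is done on the sketches.

> **Algorithm 1: Low-rank approximation in $p$ passes**
>
> **Input:** a stream for $A$, and integers $k$, $r$ and $p\ge2$.
>
> **Output:** a matrix $\tilde A_k$ of rank at most $k$, in factored form.
>
> 1. Set $d=50r$. Draw independent matrices $X_0,W_0$ with $d$ columns and independent $N(0,1/d)$ entries. Round the entries to multiples of $1/(10nd)$.
> 2. In $p$ passes compute the alternating products
> $$Y=\underbrace{AA^*A\cdots}_{p\text{ factors}}X_0,\qquad Z=\underbrace{A^*AA^*\cdots}_{p\text{ factors}}W_0.$$
> Keep the previous iterates $X,W$ as well, so that $Y=AX$ and $Z=A^*W$.
> 3. Set $K=W^*Y$ and $\tau=\big(8\|Y-Y_r\|_F^2/r\big)^{1/(2p)}$.
> 4. Set $F=(K^*K+\tau^{4p-2}I)^\dagger K^*$ and $\hat A=YFZ^*$.
> 5. Set $B=YX^\dagger+\hat A(I-XX^\dagger)$ and return $\tilde A_k=B_k$.

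*Remark 1.* For $p=2$, the matrix $X^*=X_0^*A$ is a row sketch, and $YX^\dagger=AXX^\dagger$ is the projection of $A$ onto its row space. Omitting the second term of $B$ thus gives the algorithm of [1, 2] with a Gaussian test matrix. That second term estimates the part of $A$ which the projection discards.

**THEOREM 1.** *Let $p\ge2$, $\eta\in(0,1]$, $\beta\in(0,1)$ and $\max\{Ck/\eta,\log(13/\beta)\}\le r\le m$. With probability at least $1-\beta$, Algorithm 1 satisfies all three claims below.*

1. $\|A-\tilde A_k\|_F\le(1+\eta)\|A-A_k\|_F$.
2. $\|A-\tilde A_k\|\le\sigma_{k+1}+C\Delta_p\le\big(1+C(m/d)^{1/(2p)}\big)\|A-A_k\|$.
3. *It uses $p$ passes and $\mathcal O((m+n)d)$ words. It takes $\mathcal O(d)$ operations per update in each pass, and $\mathcal O((m+n)d^2)$ operations at the end.*

If the required $r$ exceeds $m$, one can store $A$ itself in $nr$ words.

*Remark 2.* The improvement is in accuracy, not in running time. Two passes over a dense matrix cost $\mathcal O(mnd)$ here. With classical multiplication this is also the cost of the projection step of [1]; see the operation count in [4, Theorem 2.1].

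*Remark 3.* The conclusion of [1] asks about relative spectral error under power-law decay. The analysis in [4] uses the Frobenius norm of the tail, which for $\sigma_i=i^{-a}$ is bounded independently of $m$ only when $a>1/2$. Here $\Delta_p=\mathcal O_{a,p}(r^{-a})$ whenever $a>1/(2p)$. So in two passes, Algorithm 1 has spectral factor $1+\varepsilon$ for every $a>1/4$, with $r=\mathcal O_a(k\varepsilon^{-1/a}+\log(1/\beta))$.

When $n$ is much larger than $m$, the sketch on the long side can be kept small.

**THEOREM 2.** *Let $p\ge2$ and $\max\{Ck/\eta,\log(C/\beta)\}\le r_0\le r\le m$. There is a $p$-pass algorithm using $\mathcal O(mr+nr_0)$ words whose output has rank at most $k$ and, with probability at least $1-\beta$, satisfies*
$$\|A-\tilde A_k\|_F\le(1+\eta)\|A-A_k\|_F,\qquad\|A-\tilde A_k\|\le C(m/r)^{1/(2p)}\|A-A_k\|.$$

The matching lower bound does not restrict the rank of the output.

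**THEOREM 3.** *Let $p\ge1$ and $\alpha\ge1$. Suppose a $p$-pass algorithm uses $S$ bits and, on every stream, returns with probability at least $2/3$ a matrix $\tilde A$ such that $\|A-\tilde A\|\le\alpha\|A-A_k\|$. Then*
$$S\ge\max\Big\{nk,\ \frac{m^2}{(C\alpha)^{2p}}\Big\}.$$

**COROLLARY 1.** *For $p\ge2$ and $\alpha\ge C$, the least number $S^\star$ of bits needed for rank-$k$ approximation with spectral factor $\alpha$ and success probability $2/3$ satisfies*
$$\frac12\Big(nk+\frac{m^2}{(C\alpha)^{2p}}\Big)\le S^\star\le\mathcal O(p\log n)\Big(nk+\frac{m^2}{(\alpha/C)^{2p}}\Big).$$

PROOF. The left inequality follows from Theorem 3. For the right one, apply Theorem 2 with $\eta=1$, $\beta=1/3$, $r_0=\mathcal O(k)$ and $r=\max\{r_0,\lceil m/(\alpha/C)^{2p}\rceil\}$. If $r_0>m$, store $A$ instead. □

## 4. PROOF OF THEOREM 1

We state four lemmas, deduce the theorem, and then prove the lemmas.

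In the singular bases of $A$,
$$X=V\Sigma^{p-1}\Omega,\quad Y=U\Sigma^p\Omega,\quad W=U\Sigma^{p-1}\Phi,\quad Z=V\Sigma^p\Phi,\quad K=\Phi^*\Sigma^{2p-1}\Omega.$$
Here $\Omega$ and $\Phi$ are obtained from $X_0$ and $W_0$ by multiplying with $U^*$ or $V^*$. Before rounding they are independent Gaussian matrices as in Section 2.3. Rounding changes each by at most $0.1$ in spectral norm. By appending zero singular values and extra Gaussian rows, we may assume that their number of rows is a multiple of $2r$.

The subscript $+$ denotes the first $2r$ indices, and $-$ denotes the rest. Define $\tau_0$ by $\tau_0^{2p}=\sum_{j\ge1}\sigma_{2rj}^{2p}$. Monotonicity of the singular values gives
$$\sigma_{2r}\le\tau_0,\qquad\|\Sigma_-^p\|_F^2\le2r\tau_0^{2p},\qquad\sigma_{2r}\le\Delta_q\quad(q\ge1). \tag{5}$$

**LEMMA 1.** *With probability at least $1-12e^{-r}$:*

(a) *all singular values of $\Omega_+$ and $\Phi_+$ lie in $[1/2,3/2]$;*

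(b) *$\|\Sigma_-^p\Omega_-\|$ and $\|\Sigma_-^p\Phi_-\|$ are at most $\frac32\tau_0^p$, and $\|\Sigma_-^{p-1}\Omega_-\|\le\frac32\Delta_{p-1}^{p-1}$;*

(c) *$\|\Phi_-^*\Sigma_-^q\Omega_-\|\le4\tau_0^q$ for $q\in\{2p-2,2p-1\}$;*

(d) *$\tau_0\le\tau\le2\Delta_p$.*

The other three lemmas are deterministic.

**LEMMA 2.** *Assume* (a)–(c), *and form $F$ with any number $\tau\ge\tau_0$. Then $\|A-YFZ^*\|\le300\tau$. If $\tau>0$, then also $\|YF\|\le11\tau^{1-p}$.*

**LEMMA 3.** *Assume* (a) *and* (b). *Then $\|A(I-XX^\dagger)\|\le4\Delta_{p-1}$.*

**LEMMA 4.** *Let $P$ be an orthogonal projector, and suppose $\|A-\hat A\|\le\delta$ and $\|A(I-P)\|\le\delta'$. Then $B=AP+\hat A(I-P)$ satisfies*
$$\|A-B_k\|\le\sigma_{k+1}+2\delta,\qquad\|A-B_k\|_F^2\le\|A-A_k\|_F^2+3k(\delta+\delta')^2.$$

PROOF. (*Theorem 1*) On the event of Lemma 1, Lemmas 2 and 3 allow us to apply Lemma 4 with $P=XX^\dagger$, $\delta=600\Delta_p$ and $\delta'=4\Delta_{p-1}$. Claim 2 follows from (1). Also by (1), $3k(\delta+\delta')^2\le C(k/r)\|A-A_k\|_F^2$, which gives claim 1.

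Except with probability $e^{-r}$, all entries of $X_0$ and $W_0$ are at most $n$ in absolute value. Every iterate can then be stored exactly, with one word per entry. An update changes one row in each of the two products being accumulated. Finally, $B$ is $Y$ times a $d\times n$ matrix, so steps 3–5 can be done in factored form in $\mathcal O((m+n)d^2)$ operations. □

### 4.1 Proof of Lemma 1

PROOF. Part (a) follows from (2) and the rounding allowance of $0.1$. Part (b) follows from (3) and (5), with constant $1.4$ before rounding and $1.5$ after. These two parts use seven events of failure probability $e^{-r}$.

For (c), condition on the unrounded $\Omega$. Since $q\ge p$, the matrix $D=(\Sigma_-^q\Omega_-)^*$ has norm at most $1.4\tau_0^q$, and its rank is at most $d$. By (3), $\|D\Phi_-\|\le2.2\cdot1.4\,\tau_0^q$. Rounding adds at most $(2\cdot0.14+0.01)\tau_0^q$. This uses two more events.

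For the upper bound in (d), discard the first $r$ rows of $\Sigma^p\Omega$ and apply (3) once more. This gives $\|Y-Y_r\|_F\le1.3\sqrt r\,\Delta_p^p$, so $\tau^{2p}\le14\Delta_p^{2p}\le(2\Delta_p)^{2p}$.

For the lower bound, split the rows of $\Omega$ into consecutive blocks $\Omega^{(j)}$ of $2r$ rows, and give block $j$ the weight $\sigma_{2rj}^{2p}$. Call a block good if its least singular value is at least $1/2$. By (2) and Markov's inequality, the good blocks have total weight at least $\tau_0^{2p}/2$, except with probability $2e^{-r}$.

Let $P$ be any rank-$r$ orthogonal projector on $\mathbb R^d$. A good block has $\|\Omega^{(j)}(I-P)\|_F^2\ge r/4$ by the Eckart–Young theorem. Hence
$$\|Y(I-P)\|_F^2\ge\sum_{j\text{ good}}\sigma_{2rj}^{2p}\,\frac r4\ge\frac r8\tau_0^{2p}.$$
Minimizing over $P$ gives $\tau\ge\tau_0$. □

### 4.2 Proof of Lemma 2

PROOF. Let the subscript $1$ denote the indices with $\sigma_i>\tau$, and $2$ the others. By (5), the former lie among the first $2r$ indices. So $\Omega_1$ and $\Phi_1$ have full row rank, and their pseudoinverses have norm at most $2$.

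If $\tau=0$, then $F=K^\dagger=\Omega_1^\dagger\Sigma_1^{1-2p}(\Phi_1^*)^\dagger$, and $YFZ^*=A$. Otherwise, rescale $A$ so that $\tau=1$. Write $K=\Phi_1^*\Sigma_1^{2p-1}\Omega_1+K'$. Splitting the indices of the second kind at $2r$ and using (a)–(c) gives
$$\|\Sigma_2^p\Omega_2\|\le3,\qquad\|\Sigma_2^p\Phi_2\|\le3,\qquad\|K'\|\le\tfrac94+4\le7. \tag{6}$$

Put $N=F\Phi^*\Sigma^p$. For a unit vector $y$, the vector $Ny$ minimizes
$$|Kw-\Phi^*\Sigma^py|^2+|w|^2$$
over $w$. The choice $w=\Omega_1^\dagger\Sigma_1^{1-p}y_1$ has $|w|\le2$. Its residual is $K'w-\Phi_2^*\Sigma_2^py_2$, of norm at most $17$. The minimum is therefore below $18^2$, and so
$$\|N\|\le18,\qquad\|KN-\Phi^*\Sigma^p\|\le18.$$

Now $YFZ^*-A=UEV^*$, where $E=\Sigma^p\Omega N-\Sigma$. By (6), the rows $E_2$ have norm at most $3\cdot18+1=55$. The rows $E_1$ satisfy
$$\Phi_1^*\Sigma_1^{p-1}E_1=(KN-\Phi^*\Sigma^p)-K'N+[\,0,\ \Phi_2^*\Sigma_2^p\,].$$
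The right side has norm at most $18+126+3=147$. Since $\Sigma_1\succeq I$, we get $\|E_1\|\le294$. Thus $\|E\|\le\sqrt{294^2+55^2}\le300$.

For the second claim, note that $\|F\|\le1/2$ and $\|KF\|\le1$. Hence $\|\Sigma_2^p\Omega_2F\|\le3/2$. The identity $\Phi_1^*\Sigma_1^{p-1}(\Sigma_1^p\Omega_1F)=KF-K'F$ gives $\|\Sigma_1^p\Omega_1F\|\le9$. Adding the two bounds finishes the proof. □

### 4.3 Proof of Lemma 3

PROOF. This is the usual argument for power iteration [3]. Take a unit vector $z$ with $X^*z=0$, and let $y=V^*z$. Then
$$\Omega_+^*\Sigma_+^{p-1}y_+=-\Omega_-^*\Sigma_-^{p-1}y_-,$$
so $|\Sigma_+^{p-1}y_+|\le3\Delta_{p-1}^{p-1}$. Together with (5), this gives $|\Sigma^{p-1}y|\le4\Delta_{p-1}^{p-1}$. Since $|y|\le1$, Hölder's inequality yields $|Az|=|\Sigma y|\le|\Sigma^{p-1}y|^{1/(p-1)}\le4\Delta_{p-1}$. □

### 4.4 Proof of Lemma 4

PROOF. We have $A-B=(A-\hat A)(I-P)$, so $\|A-B\|\le\delta$. The spectral bound follows from $\sigma_{k+1}(B)\le\sigma_{k+1}+\delta$ and the triangle inequality.

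Since $BP=AP$,
$$AA^*-BB^*=A(I-P)A^*-B(I-P)B^*.$$
Both terms on the right are positive semidefinite with norm at most $\epsilon=(\delta+\delta')^2$. Hence $\|AA^*-BB^*\|\le\epsilon$.

Let $\Pi$ and $\Pi'$ project onto the top $k$ left singular vectors of $B$ and of $A$, respectively. Then
$$\operatorname{tr}(\Pi AA^*)\ge\operatorname{tr}(\Pi BB^*)-k\epsilon\ge\operatorname{tr}(\Pi'BB^*)-k\epsilon\ge\operatorname{tr}(\Pi'AA^*)-2k\epsilon.$$
Consequently,
$$\|A-\Pi B\|_F^2=\|(I-\Pi)A\|_F^2+\|\Pi(A-B)\|_F^2\le\|A-A_k\|_F^2+2k\epsilon+k\delta^2.\qquad\square$$

## 5. PROOFS OF THEOREMS 2 AND 3

### 5.1 Proof of Theorem 2

PROOF. **Shortening the rows.** Let $\Psi$ be an $n\times m'$ matrix, with $m'=\mathcal O(m)$, whose entries are $\mathcal O(m)$-wise independent signs divided by $\sqrt{m'}$. It can be stored in $\mathcal O(m)$ words. For suitable constants, the singular values of $V^*\Psi$ lie in $[1/2,3/2]$ except with probability $e^{-m}$.

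To see this, fix a unit vector $y$ and an even $q=\Theta(m)$. The $q$th moment of $|\Psi^*y|^2-1$ is the same as for independent signs. By Bernstein's inequality its $L^q$ norm is at most $C(\sqrt{q/m'}+q/m')$. Now apply Markov's inequality on a $1/4$-net, of size at most $9^m$, of the unit sphere in the range of $V$.

Put $A'=A\Psi$. On this event $\sigma_i(A')\le\frac32\sigma_i(A)$. Also $A=A'\Gamma$, where $\Gamma=(V^*\Psi)^\dagger V^*$ has norm at most $2$.

Run steps 1–4 of Algorithm 1 on $A'$, replacing $\tau$ by
$$\tau'=\max\{\tau,\ (2\sigma_{r_0+1}(Y))^{1/p}\}.$$
The notation of Section 4 now refers to $A'$. Lemma 1(a) and (b) give
$$\tfrac12\sigma_{r_0+1}(A')^p\le\sigma_{r_0+1}(Y)\le\tfrac32\big(\sigma_{r_0+1}(A')^p+\tau_0^p\big).$$
With Lemma 1(d), it follows that
$$\max\{\tau_0,\sigma_{r_0+1}(A')\}\le\tau'\le C\big(\sigma_{r_0+1}(A)+\Delta_p(A)\big). \tag{7}$$
Multiplying the error in Lemma 2 by $\Gamma$ gives $\|A-YFW^*A\|\le600\tau'$. The matrix $W^*A$ is too large to store, so we compress it.

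**Compressing the last pass.** During the first $p-1$ passes, also compute an independent copy $\bar W=U\Sigma^{p-1}\bar\Phi$ of $W$. Let $L$ hold the top $r_0$ left singular vectors of $\bar K=W^*\bar W=\Phi^*\Sigma^{2p-2}\bar\Phi$. Assume that Lemma 1 also holds with $\bar\Phi$ in place of $\Omega$. We claim that
$$\|(I-LL^*)W^*A'\|\le31(\tau')^p. \tag{8}$$

If $\tau'=0$, then $\bar K$ has rank at most $r_0$ and the same range as $W^*$, so (8) holds. Otherwise rescale so that $\tau'=1$, and split the indices as in Section 4.2. By (7), the matrix $\Phi_1^*\Sigma_1^{2p-2}\bar\Phi_1$ has rank at most $r_0$. As in (6), it differs from $\bar K$ by at most $7$. Therefore
$$\|(I-LL^*)\Phi_1^*\Sigma_1^{2p-2}\bar\Phi_1\|\le14.$$
Multiply on the right by $\bar\Phi_1^\dagger\Sigma_1^{2-p}$, which has norm at most $2$. This gives $\|(I-LL^*)\Phi_1^*\Sigma_1^p\|\le28$. Adding $\|\Phi_2^*\Sigma_2^p\|\le3$ proves (8).

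Round $L$ to a matrix $\tilde L$ with $\mathcal O(\log n)$-bit entries and $\|\tilde L-L\|\le0.1$. In the last pass, also compute the $r_0\times n$ matrix $(W\tilde L)^*A$. Afterwards recompute $L$ from the stored sketches, and set
$$J=L(\tilde L^*L)^{-1}\tilde L^*,\qquad\hat A=YFJW^*A.$$
We have $I-J=(I-J)(I-LL^*)$ and $\|I-J\|\le3$. Using (8), $A=A'\Gamma$ and $\|YF\|\le11(\tau')^{1-p}$, we obtain $\|A-\hat A\|\le C\tau'$. When $\tau'=0$, (8) gives $\hat A=A$ directly.

**The Frobenius bound.** In the first two passes, also compute the matrices $X'$ and $AX'$ of Algorithm 1 for $A$, with $p=2$ and $r_0$ in place of $r$. By Lemma 3 and (1), the projector $P=X'X'^\dagger$ satisfies $\|A(I-P)\|^2\le C\|A-A_k\|_F^2/r_0$. By (1) and (7), $\|A-\hat A\|^2$ obeys the same bound, and
$$\|A-\hat A\|\le C(m/r)^{1/(2p)}\sigma_{k+1}(A).$$
Lemma 4 now gives both error claims. The failure probability is at most $Ce^{-r_0}$, and the stored matrices have $\mathcal O(mr+nr_0)$ entries. □

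### 5.2 Proof of Theorem 3

A zero-one matrix supported on the first $k$ rows must be returned exactly. Choosing such a matrix uniformly shows that $2^S\ge\frac23\,2^{nk}$. Since $S$ is an integer, $S\ge nk\ge m$.

This also proves the second bound when $m\le(C\alpha)^{2p}$. We may therefore assume that $m$ is large and that $\alpha^2$ and $p+1$ are at most $m$. Our hard input is supported on an $m\times m$ block, and we identify such matrices with vectors in $\mathbb R^{m^2}$.

**The input.** Put $g=p+1$ and $\theta=40\alpha\sqrt{gm}$. Draw the following independently:

- $x=uv^*$, where $u,v$ are independent uniform unit vectors in $\mathbb R^m$;
- $G\sim N(0,gI)$;
- $\xi_1,\dots,\xi_g\sim N(0,\theta^2I)$, whose average we denote by $\bar\xi$.

Split $\theta x+G$ into the $g$ *shares*
$$\mu_j=\frac{\theta x+G}{g}+\xi_j-\bar\xi.$$
We write $\mu$ for all the shares and $\mu_{-j}$ for all but the $j$th.

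There are $g$ groups of $h$ players, where $h$ is a fixed power of $m$ chosen in Section 6.2. Player $t$ of group $j$ holds
$$y_{jt}=\mu_j/\sqrt h+z_{jt},$$
with independent $z_{jt}\sim N(0,I)$. The stream lists the entries of the matrices $y_{jt}/\sqrt h$, player by player and group by group. These matrices sum to $\theta x$ plus a matrix of independent $N(0,2g)$ entries.

Each player rounds its updates to multiples of $1/(ghm)$ and clips them at a large power of $m$. After scaling by $ghm$, this is a legal stream. With probability at least $0.99$ nothing is clipped, and then rounding changes the sum by at most $1$ in norm. The Gaussian part has norm at most $3\sqrt{2gm}$ except with probability $e^{-m/2}$. So, with probability at least $0.98$, the unscaled input satisfies
$$\sigma_{k+1}(A)\le\|A-\theta x\|\le5\sqrt{gm}. \tag{9}$$

**The protocol.** Fix a random string for which the algorithm succeeds with probability at least $2/3$ on this distribution. Each player runs the algorithm on its own updates and announces the resulting state. A *turn* consists of the announcements of one group in one pass. There are $pg=p(p+1)$ turns, and $T_i$ denotes the transcript of the first $i$ turns.

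Each announcement depends only on earlier announcements and the speaker's input. Therefore every event $\{T_i=\pi\}$ is a product set, with one factor for each player.

The next three lemmas are proved in Section 6. The first says that while one group is silent, the others can learn no more than their own shares would tell them.

**LEMMA 5.** *Given $(x,\mu_{-j})$, the share $\mu_j$ has law $N(a_0+\kappa\theta x,\kappa gI)$, where $\kappa\in(0,1)$ is deterministic and $a_0$ depends only on $\mu_{-j}$. If group $j$ does not speak in turns $i+1,\dots,i+p$, then*
$$\mathcal I(x;T_{i+p})\le\tfrac12+\mathcal I(x;T_i\mid\mu_{-j}).$$

The second bounds the last term by a quadratic form that depends only on the transcript.

**LEMMA 6.** *For all $i,j$ there is an $m^2\times m^2$ matrix $M$, determined by $T_i$, such that $0\preceq M\preceq I$, $\mathbb E\operatorname{tr}M\le5gpS$, and*
$$\mathcal I(x;T_i\mid\mu_{-j})\le\frac{2\theta^2}{g}\,\mathbb E\langle x,Mx\rangle+1.$$

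The third says that such a form is large only if the transcript already carries information about $x$.

**LEMMA 7.** *If $M$ is determined by a random variable $T$ and $0\preceq M\preceq I$, then*
$$\mathbb E\langle x,Mx\rangle\le\frac{2\,\mathbb E\operatorname{tr}M}{m^2}+\frac{C(\mathcal I(x;T)+1)}m.$$

PROOF. (*Theorem 3*) Put $\mathcal I_l=\mathcal I(x;T_{lp})$ and $\Lambda=gpS/m\ge1$. There are $p+1$ groups, so in any $p$ consecutive turns some group is silent. Lemma 5 with $i=0$ gives $\mathcal I_1\le1/2$. For $1\le l\le p$, Lemmas 5–7 and $\theta^2/g=1600\alpha^2m$ give
$$\Lambda+\mathcal I_{l+1}\le C\alpha^2(\Lambda+\mathcal I_l).$$
The full transcript therefore satisfies
$$\mathcal I_{p+1}\le2\Lambda(C\alpha^2)^p. \tag{10}$$

With probability at least $1/2$, the algorithm succeeds and (9) holds. In that case
$$\|\tilde A-\theta uv^*\|\le5(\alpha+1)\sqrt{gm}\le\theta/4.$$
A top left singular vector $\hat u$ of $\tilde A$ then has $|\hat u^*\tilde A|\ge3\theta/4$, which forces $|\langle\hat u,u\rangle|\ge1/2$.

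If $x$ were independent of the transcript, this last event would have probability at most $2e^{-m/8}$. Apply (4) to the joint law and the product of its marginals, with $f$ equal to $m/8$ times the indicator of the event. We get $\mathcal I_{p+1}\ge m/16-\log3\ge m/20$. Comparing with (10),
$$S\ge\frac{m^2}{40p(p+1)(C\alpha^2)^p}.$$
The factor $40p(p+1)$ is absorbed by enlarging $C$. □

## 6. INFORMATION BOUNDS

### 6.1 Proof of Lemma 5

PROOF. The shares $\mu_{-j}$ are equivalent to their differences together with their sum. The differences have the form $\xi_l-\xi_{l'}$ with $l,l'\ne j$. They are independent of $(x,G,\xi_j-\bar\xi)$. The sum, multiplied by $g/(g-1)$, equals
$$o=\theta x+G-\frac g{g-1}(\xi_j-\bar\xi).$$
The last term is Gaussian with covariance $sI$, where $s=\theta^2g/(g-1)$. Hence
$$\mathcal I(x;\mu_{-j})=\mathcal I(x;o)\le\frac{\theta^2}{2(g+s)}\le\frac12.$$

Let $\kappa=s/(g+s)$. Given $(x,\mu_{-j})$, the vector $\theta x+G$ has law $N(\kappa\theta x+(1-\kappa)o,\kappa gI)$. Subtracting the other shares gives the stated law of $\mu_j$.

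Now suppose group $j$ is silent. Then $T_{i+p}$ is a function of $T_i$ and the inputs of the other groups. Given $(x,\mu)$, all inputs are independent, and conditioning on $T_i$ restricts them to a product set. So the law of the other groups' inputs given $(x,\mu,T_i)$ depends only on $(\mu_{-j},T_i)$. Data processing gives $\mathcal I(x;T_{i+p})\le\mathcal I(x;\mu_{-j},T_i)$, and the chain rule completes the proof. □

### 6.2 Proof of Lemma 6

PROOF. Write $T=T_i$, $y_t=y_{jt}$ and $z_t=z_{jt}$. Let $\mathcal F$ be the $\sigma$-field generated by $(x,\mu,T)$. Define
$$b_t=\mathbb E[z_t\mid\mathcal F],\qquad\bar b_t=\mathbb E[y_t\mid T],\qquad Q=\frac1h\sum_{t=1}^h\bar b_t\bar b_t^*.$$
Let $M$ be obtained from $gQ$ by replacing each eigenvalue above $1$ by $1$. Then $M$ is determined by $T$, and $0\preceq M\preceq I$.

Since $\theta\le40m^{3/2}$, the fourth moments of $|\mu_j|$ and $|y_t|$ are at most $m^C$, uniformly in $h$. We write $\epsilon_h$ for any quantity bounded by $m^C/\sqrt h$, with $C$ independent of $h$. We choose $h$ to be a power of $m$ large enough that the accumulated $\epsilon_h$ terms below are at most $1$.

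**Step 1: the trace.** Let $\zeta$ consist of $x$, $\mu$ and the inputs of all players other than $(j,t)$. The vector $z_t$ is independent of $\zeta$. Given $\zeta$, the transcript is determined by the at most $p$ announcements of player $(j,t)$. By the consequence of (4) noted in Section 2.3,
$$\mathbb E|b_t|^2\le2\,\mathcal I(z_t;x,\mu,T)\le2\,\mathcal I(z_t;T\mid\zeta)\le2pS. \tag{11}$$

Next we compare $b_t$ with $\bar b_t$. Given the earlier announcements, each announcement is a function of $y_t$ alone or of $\zeta$ alone. By the chain rule, conditioning on it cannot increase the mutual information between $y_t$ and $\zeta$. Therefore
$$\mathcal I(y_t;x,\mu\mid T)\le\mathcal I(y_t;\zeta\mid T)\le\mathcal I(y_t;\zeta)\le\frac{\mathbb E|\mu_j|^2}{2h}.$$

Let $\nu$ and $\bar\nu$ be the laws of $y_t$ given $\mathcal F$ and given $T$. The left side above equals $\mathbb E\,\mathrm{KL}(\nu\|\bar\nu)$. By the Cauchy–Schwarz inequality,
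$$\Big|\int y\,d(\nu-\bar\nu)\Big|^2\le\|\nu-\bar\nu\|_1\int|y|^2\,d(\nu+\bar\nu).$$
By Cauchy–Schwarz again and Pinsker's inequality, the expectation of the right side is at most $2(\mathbb E|y_t|^4)^{1/2}(\mathbb E|\mu_j|^2/h)^{1/2}$. The mean of $\nu$ is $b_t+\mu_j/\sqrt h$, so
$$\mathbb E|b_t-\bar b_t|^2\le\epsilon_h. \tag{12}$$
Combining (11) and (12) gives $\mathbb E\operatorname{tr}M\le g\,\mathbb E\operatorname{tr}Q\le g(4pS+\epsilon_h)\le5gpS$.

**Step 2: reduction to a second difference.** For a transcript $\pi$ of positive probability, let $R_t(\pi)$ be the factor of $\{T=\pi\}$ belonging to player $(j,t)$. Put
$$\ell_\pi(\omega)=\prod_{t=1}^h\mathbb P\big(\omega/\sqrt h+z\in R_t(\pi)\big),\qquad z\sim N(0,I).$$
This function is positive everywhere. We have $\mathbb P(T=\pi\mid x,\mu)=\ell_\pi(\mu_j)\,\psi_\pi(\mu_{-j})$, where $\psi_\pi$ collects the factors of the other groups.

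Take $a_0$ and $\kappa$ from Lemma 5. Let $a=\kappa\theta x$, and let $\varphi$ be the density of $N(a_0+a,\kappa gI)$. For $s=0,1,2$ define
$$P_s(\pi)=\psi_\pi(\mu_{-j})\int\ell_\pi(\omega)\,\varphi\big(\omega+(1-s)a\big)\,d\omega.$$
This is the law of the transcript when $\mu_j$ is drawn from $N(a_0+sa,\kappa gI)$. Thus $P_1$ is the true law of $T$ given $(x,\mu_{-j})$, while $P_0$ does not depend on $x$. Since $\mathrm{KL}(P_1\|P_2)\ge0$,
$$\mathcal I(x;T\mid\mu_{-j})\le\mathbb E\log\frac{P_1(T)}{P_0(T)}\le\mathbb E\log\frac{P_1(T)^2}{P_0(T)P_2(T)}. \tag{13}$$

Write $a=w+\delta$, where $w$ is the projection of $a$ onto the eigenvectors of $Q$ with eigenvalue above $1/g$. Both parts are functions of $(x,T)$. They satisfy
$$|\delta|\le\theta,\qquad\frac{|w|^2}{\kappa g}+2\langle\delta,Q\delta\rangle\le\frac{2\theta^2}g\langle x,Mx\rangle. \tag{14}$$

Fix $x$, $\mu_{-j}$ and $\pi$, so that $w$ and $\delta$ are fixed too. Translating the variables of integration gives
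$$P_0(\pi)=\psi_\pi\int\ell_\pi(\omega-\delta)\varphi(\omega+w)\,d\omega,\qquad P_2(\pi)=\psi_\pi\int\ell_\pi(\omega+\delta)\varphi(\omega-w)\,d\omega.$$
Note that $\varphi(\omega+w)\varphi(\omega-w)=\varphi(\omega)^2e^{-|w|^2/(\kappa g)}$. Moreover, the conditional density of $\mu_j$ given $(x,\mu_{-j},T=\pi)$ is proportional to $\ell_\pi\varphi$. The Cauchy–Schwarz inequality therefore gives
$$\frac{\sqrt{P_0(\pi)P_2(\pi)}}{P_1(\pi)}\ge e^{-|w|^2/(2\kappa g)}\;\mathbb E\left[\frac{\sqrt{\ell_\pi(\mu_j-\delta)\ell_\pi(\mu_j+\delta)}}{\ell_\pi(\mu_j)}\;\middle|\;x,\mu_{-j},T=\pi\right].$$
Take logarithms, apply Jensen's inequality and substitute into (13):
$$\mathcal I(x;T\mid\mu_{-j})\le\mathbb E\frac{|w|^2}{\kappa g}+\mathbb E\log\frac{\ell_T(\mu_j)^2}{\ell_T(\mu_j-\delta)\,\ell_T(\mu_j+\delta)}. \tag{15}$$

**Step 3: bounding the second difference.** Given $\mathcal F$, the vector $z_t$ is a standard Gaussian conditioned on $\mu_j/\sqrt h+z_t\in R_t(T)$. The vector $\delta$ is $\mathcal F$-measurable. The formula for a shifted Gaussian density gives
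$$\frac{\ell_T(\mu_j\pm\delta)}{\ell_T(\mu_j)}=e^{-|\delta|^2/2}\prod_t\mathbb E\big[e^{\pm\langle\delta,z_t\rangle/\sqrt h}\mid\mathcal F\big].$$

If $\chi$ is a real random variable and $\chi'$ is an independent copy, then
$$\mathbb Ee^\chi\;\mathbb Ee^{-\chi}=\mathbb E\cosh(\chi-\chi')\ge1+\operatorname{Var}\chi.$$
Put $v_t=\mathbb E[\langle\delta,z_t\rangle^2\mid\mathcal F]-\langle\delta,b_t\rangle^2$ and $H=\frac1h\sum_tz_tz_t^*$. Using $\log(1+s)\ge s-s^2/2$ for $s\ge0$, we find that the logarithm in (15) is at most
$$|\delta|^2-\sum_t\log\Big(1+\frac{v_t}h\Big)\le\frac1h\sum_t\langle\delta,b_t\rangle^2+\big\langle\delta,\mathbb E[I-H\mid\mathcal F]\,\delta\big\rangle+\sum_t\frac{v_t^2}{2h^2}.$$

We bound the expectations of these three terms.

- By (12) and $|\delta|\le\theta$, the first is at most $2\,\mathbb E\langle\delta,Q\delta\rangle+\epsilon_h$.
- The second is at most $\theta^2\,\mathbb E\|I-H\|_F\le\epsilon_h$, because $\mathbb E\|I-H\|_F^2=m^2(m^2+1)/h$.
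- The third is at most $\theta^4\,\mathbb E|z_1|^4/(2h)\le\epsilon_h$.

Inserting these bounds into (15) and applying (14) proves the lemma. □

### 6.3 Proof of Lemma 7

PROOF. For fixed $M$, let $f_M(x)=|M^{1/2}x|$, and let $\bar f_M$ be its mean under the unconditional law of $x$. As a vector in $\mathbb R^{m^2}$, $x$ has second moment matrix $I/m^2$. Hence $\bar f_M^2\le\operatorname{tr}M/m^2$.

The function $f_M(uv^*)$ is $1$-Lipschitz in each of $u$ and $v$. By concentration on the sphere, a $1$-Lipschitz function of a uniform unit vector in $\mathbb R^m$ deviates from its mean with sub-Gaussian norm at most $C/\sqrt m$ [23, Theorem 5.1.4]. Apply this first in $u$, and then to the function $v\mapsto\mathbb E_uf_M(uv^*)$. We obtain
$$\mathbb E\exp\big(cm(f_M(x)-\bar f_M)^2\big)\le2.$$

Now apply (4) to the joint law of $(x,T)$ and the product of its marginals. This gives $cm\,\mathbb E(f_M(x)-\bar f_M)^2\le\mathcal I(x;T)+\log2$. The lemma follows from $f_M^2\le2\bar f_M^2+2(f_M-\bar f_M)^2$. □

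## 7. CONCLUSION

With the same two passes and the same order of memory, the spectral factor $\mathcal O(\sqrt{m/d})$ of [1] can be replaced by $\mathcal O((m/d)^{1/4})$ while keeping relative Frobenius error. For every $p\ge2$, every rank and every shape of matrix, Corollary 1 gives the memory needed for spectral factor $\alpha\ge C$, up to the word length and an absolute constant in $\alpha$. We have not optimized the constants.

Our hard streams update each entry many times. The optimal tradeoff when every entry is presented exactly once, in arbitrary order, is not settled by these arguments.

## 8. REFERENCES

[1] N. H. Nguyen, T. T. Do, and T. D. Tran, "A fast and efficient algorithm for low-rank approximation of a matrix," *STOC*, 2009.

[2] T. Sarlós, "Improved approximation algorithms for large matrices via random projections," *FOCS*, 2006.

[3] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness," *SIAM Review*, vol. 53, 2011.

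[4] C. Boutsidis and A. Gittens, "Improved matrix algorithms via the subsampled randomized Hadamard transform," *SIAM J. Matrix Anal. Appl.*, vol. 34, 2013.

[5] K. L. Clarkson and D. P. Woodruff, "Low rank approximation and regression in input sparsity time," *STOC*, 2013.

[6] M. B. Cohen, J. Nelson, and D. P. Woodruff, "Optimal approximate matrix product in terms of stable rank," *ICALP*, 2016.

[7] D. Heidary, "SparseStack is an optimal oblivious subspace embedding," arXiv:2609.02978, 2026.

[8] V. Rokhlin, A. Szlam, and M. Tygert, "A randomized algorithm for principal component analysis," *SIAM J. Matrix Anal. Appl.*, vol. 31, 2009.

[9] E. K. Bjarkason, "Pass-efficient randomized algorithms for low-rank matrix approximation using any number of views," *SIAM J. Sci. Comput.*, vol. 41, 2019.

[10] C. Musco and C. Musco, "Randomized block Krylov methods for stronger and faster approximate singular value decomposition," *NIPS*, 2015.

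[11] K. L. Clarkson and D. P. Woodruff, "Numerical linear algebra in the streaming model," *STOC*, 2009.

[12] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *STOC*, 2018.

[13] A. Bakshi and S. Narayanan, "Krylov methods are (nearly) optimal for low-rank approximation," *FOCS*, 2023.

[14] P. Kacham and D. P. Woodruff, "Lower bounds on adaptive sensing for matrix recovery," *NeurIPS*, 2023.

[15] Y. Ai, W. Hu, Y. Li, and D. P. Woodruff, "New characterizations in turnstile streams with applications," *CCC*, 2016.

[16] F. Woolfe, E. Liberty, V. Rokhlin, and M. Tygert, "A fast randomized algorithm for the approximation of matrices," *Appl. Comput. Harmon. Anal.*, vol. 25, 2008.

[17] Y. Nakatsukasa, "Fast and stable randomized low-rank matrix approximation," arXiv:2009.11392, 2020.

[18] C. Boutsidis, D. P. Woodruff, and P. Zhong, "Optimal principal component analysis in distributed and streaming models," *STOC*, 2016.

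[19] K. Hosseini, S. Lovett, and G. Yaroslavtsev, "Optimality of linear sketching under modular updates," *CCC*, 2019.

[20] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," *STOC*, 2016.

[21] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, vol. 21, 2020.

[22] E. Price and Z. Xun, "Spectral guarantees for adversarial streaming PCA," *FOCS*, 2024.

[23] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[24] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*, Cambridge University Press, 2025.
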